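\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hG}{\widehat G}
\newcommand{\hC}{\widehat C}
\newcommand{\hT}{\widehat T}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\Sx}{\widehat S_x}
\newcommand{\Sy}{\widehat S_y}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\bA}{\mathbf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{The Lifetime of Koopman Forecasts:\\ Capacity, Loss of Mass and Blow-Up}
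\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution forecasts obtained by iterating a kernel ridge estimate of the Koopman operator do not conserve mass, and they eventually vanish or explode. We determine which of the two happens, and when. For every ergodic system, a ridge parameter $\gamma$ that is not too small removes mass at the rate $\gamma$ times the \emph{capacity} of the support of the invariant measure, whenever this capacity is finite. The rate does not otherwise depend on the dynamics. This law is part of an explicit scaling limit for the powers and the outer eigenvalues of the estimator and of its deflated version. The limit needs no mixing, spectral gap or invariance of the hypothesis space, and on a trajectory of length $n$ it holds down to $\gamma\asymp1/n$. For systems with a spectral gap we also treat the Gaussian kernel, whose capacity is infinite. On a cube, with $\gamma=n^{-a}$, the limiting probability of blow-up jumps from $0$ to $1/2$ at $a=1$ for independent pairs, and at $a=2$ for a single trajectory.
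\end{abstract}

\section{INTRODUCTION}

The Koopman operator of a Markov process evolves observables, and its adjoint evolves distributions. An estimate of it on a reproducing kernel Hilbert space (RKHS) \cite{Klus,KOR} can therefore be iterated to forecast the law of the state at any horizon. Inzerilli, Kostic, Novelli, Lounici and Pontil \cite[Remark~1]{DLI} pointed out a defect of this procedure. The eigenvalue $1$ is not estimated exactly, so the forecast tends to zero or diverges. Their deflate-learn-inflate (DLI) method removes this eigenvalue before learning, and they bound its error uniformly in time under a spectral gap and a regularity condition.

We ask about the defect itself: \emph{how long does a forecast live, and does it end by vanishing or by exploding?} The answer tells a user at which horizon deflation becomes necessary. The question also concerns DLI, since an ergodic system may have other eigenvalues of modulus one, and these are not deflated.

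Existing guarantees are upper bounds on operator, eigenvalue or prediction errors; see \cite{KOR,Sharp,Philipp} and the recent works \cite{Kachaiev,Conradie}. Such bounds do not give the sign of an eigenvalue error, and here they also miss its size. The spectral rates in \cite{Sharp}, for instance, are no faster than $n^{-1/2}$, whereas the shifts computed below can be of order $1/n$ or smaller. Closer to our work, Das and Giannakis \cite{DG} detect the Koopman eigenfunctions in an RKHS through the interpolation norms of Fourier functions along an orbit. We show that the limits of these squared norms are the damping rates of ordinary ridge regression.

Our point of view is that the ridge acts like a small viscosity. Giannakis \cite{Giannakis} adds diffusion to the Koopman generator and orders its eigenfunctions by Dirichlet energy. Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ} proved that eigenfunctions of finite energy are the only obstruction to enhanced dissipation; see \cite{FengIyer} for discrete time. Eigenvalue shifts caused by small holes are classical in potential theory \cite{RT} and in dynamics \cite{KL}. These analyses concern deterministic perturbations of a given operator. In our setting the sampling error can be far larger than the shift we seek, and the eigenvalue need not be isolated.

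\paragraph{Contributions} (i) For every ergodic system and bounded kernel, we find the limit of the ridge and DLI forecasts on the time scale $1/\gamma$, and all eigenvalues within $O(\gamma)$ of the unit circle (Thm.~\ref{thm:limit}). (ii) Under a spectral gap, we obtain the exact rate of mass loss also for kernels of infinite capacity (Thm.~\ref{thm:leak}). (iii) For the Gaussian kernel, we find the sharp exponents at which blow-up appears (Thm.~\ref{thm:blowup}). To our knowledge, these are the first exact lifetime and blow-up laws for kernel ridge forecasts.

\paragraph{Paper Organization} Sec.~\ref{sec:setup} introduces the estimators and the capacity. Sec.~\ref{sec:ergodic} treats general ergodic systems and Sec.~\ref{sec:gap} those with a spectral gap. Sec.~\ref{sec:examples} gives closed-form examples. The longer proofs are in the supplementary material.

\paragraph{Notations} Hilbert spaces are complex, inner products are linear in the first argument, and $(f\otimes g)h=\ip{h,g}f$. An operator norm carries the subscript of the norm that induces it, $\norm{\cdot}_\HS$ is the Hilbert-Schmidt norm, and $\rho(\cdot)$ is the spectral radius. We write $\mu(f)=\int f\,d\mu$. Constants $K$ do not depend on $n$ and may change from line to line.

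\section{FORECASTS, MASS AND CAPACITY}\label{sec:setup}

\paragraph{Background.} Let $(X_t)_{t\ge0}$ be a time-homogeneous Markov chain on $\X$, possibly deterministic, with invariant probability $\pi$. Its Koopman operator $Af(x)=\EE[f(X_1)\mid X_0=x]$ is a contraction of $L^2_\pi$, whose norm we write $\norm{\cdot}_\pi$. We denote by $(X,Y)$ two consecutive states at equilibrium, and by $\mu_t$ the law of $X_t$ when $X_0\sim\mu_0$. Two assumptions hold throughout.
\begin{itemize}
\item[\textbf{(E)}] \emph{Ergodicity.} The only solutions of $Af=f$ are the constants.
\item[\textbf{(BK)}] \emph{Bounded kernel.} The kernel $k$ is real and measurable, its RKHS $(\HH,\norm{\cdot})$ is separable, and $\sup_xk(x,x)\le c_\HH$.
\end{itemize}
Put $k_x=k(\cdot,x)$ and $k_\mu=\int k_x\,\mu(dx)$. The maximum mean discrepancy (MMD) is measured by $\norm{\mu}_{\HH^*}=\norm{k_\mu}$. With $S\colon\HH\to L^2_\pi$ the canonical map, let $C=S^*S$, $T=S^*AS$ and $L=SS^*$.

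The data $(x_i,y_i)_{i=1}^n$ follow one of two designs, each with its own scale $r_n$.
\begin{itemize}
\item[\textbf{(P)}] \emph{Pairs.} They are independent copies of $(X,Y)$, and $r_n=n^{-1/2}$.
\item[\textbf{(T)}] \emph{Trajectory.} We have $(x_i,y_i)=(X_{i-1},X_i)$ with $X_0\sim\pi$, and $r_n=n^{-1}$.
\end{itemize}
Let $\hat\pi_x,\hat\pi_y$ be the empirical laws of the inputs and outputs. Then $r_n$ is the size of
\[
\Delta_nf:=\hat\pi_y(f)-\hat\pi_x(f),
\]
which telescopes under (T).

\paragraph{Koopman Operator Regression.} Let $\Sx h=n^{-1/2}(h(x_i))_i$ and $\Sy h=n^{-1/2}(h(y_i))_i$. Set $\hC=\Sx^*\Sx$, $\hT=\Sx^*\Sy$, $\hC_\gamma=\hC+\gamma I$ and $C_\gamma=C+\gamma I$, where $\gamma=\gamma_n>0$ is deterministic and tends to zero. The kernel ridge estimator is $\hG=\hC_\gamma^{-1}\hT$. Its forecasts are the signed measures
\begin{equation}\label{eq:forecast}
\hmu_0=\mu_0,\qquad \hmu_t=\frac1n\sum_{i=1}^n(\hC_\gamma^{-1}k_{\hmu_{t-1}})(x_i)\,\delta_{y_i},
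\end{equation}
which satisfy $\hmu_t(h)=\mu_0(\hG^th)$ for $h\in\HH$. We use two further inner products on $\HH$,
\[
\ip{h,g}_n=\ip{\hC_\gamma h,g},\qquad\ip{h,g}_\gamma=\ip{C_\gamma h,g}.
\]
In the \emph{centered case}, $Sh$, $\Sx h$ and $\Sy h$ are replaced by their projections onto the orthogonal complement of the constants, and $C,T,\hG$ are redefined accordingly. This gives the DLI estimator of \cite{DLI}, whose forecast is $h\mapsto\hat\pi_y(h)+(\mu_0-\hat\pi_y)(\hG^th)$. Statements refer to the uncentered case unless we say otherwise.

\paragraph{Capacity.} Define
\begin{equation}\label{eq:cap}
\cp=\inf\{\norm h^2: h=1\ \pi\text{-a.e.}\}\in(0,\infty],\qquad
\cp_\gamma=\min_{h\in\HH}\big\{\norm h^2+\gamma^{-1}\norm{1-h}_\pi^2\big\}.
\end{equation}
For a continuous kernel on a separable metric space, $\cp$ depends on $\pi$ only through its support. The second minimum is attained at $u=C_\gamma^{-1}k_\pi$. Its residual $v=1-u$ equals $\gamma(L+\gamma)^{-1}1$ in $L^2_\pi$, and
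\begin{equation}\label{eq:uv}
\gamma u=S^*v,\qquad
\eps:=\gamma\,\cp_\gamma=\pi(v)=\norm v_\pi^2+\gamma\norm u^2\ge\frac{\gamma}{c_\HH+\gamma}.
\end{equation}
As $\gamma\downarrow0$, the number $\cp_\gamma=\ip{(L+\gamma)^{-1}1,1}_\pi$ increases to $\cp$.

\section{LIFETIME FOR ARBITRARY ERGODIC SYSTEMS}\label{sec:ergodic}

For $|z|=1$ we have $\EE|f(Y)-zf(X)|^2=2\norm f_\pi^2-2\operatorname{Re}\bar z\ip{Af,f}_\pi\ge\norm{Af-zf}_\pi^2$. Hence $Af=zf$ if and only if $f(Y)=zf(X)$ almost surely. By (E), such an $f$ has constant modulus and is unique up to a scalar. Eigenfunctions for different $z$ are orthogonal.

We call $z$ a \emph{mode} if $|z|=1$ and it has an eigenfunction in the range of $S$. List the modes as $(z_j)$. Let $\psi_j\in\HH$ be the minimal-norm preimage of an eigenfunction of unit $L^2_\pi$ norm, and put
\[
c_j=\norm{\psi_j}^2,\qquad \lambda_j=z_je^{-\gamma c_j},\qquad F_t=\sum_j\lambda_j^t\,\psi_j\otimes C\psi_j\quad(t\ge1).
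\]
Since $1\le\norm{\psi_j}\norm{S^*S\psi_j}$ and the $S\psi_j$ are orthonormal,
\begin{equation}\label{eq:sumc}
\sum_jc_j^{-1}\le\sum_j\norm{C\psi_j}^2\le\norm S_\HS^2\le c_\HH .
\end{equation}
So the series for $F_t$ converges in Hilbert-Schmidt norm. If there are no modes, $F_t=0$.

\begin{theorem}\label{thm:limit}
Under (P) or (T), let $\gamma\to0$ with $\liminf\gamma/r_n>0$. The following hold in both the uncentered and the centered case, with limits in probability.
\begin{itemize}
\item[(i)] For every mode,
$\displaystyle\sup_{t\ge0}\norm{\hG^t\psi_j-\lambda_j^t\psi_j}_n^2+\gamma\sum_{t\ge0}\norm{\hG^t\psi_j-\lambda_j^t\psi_j}^2\to0$.
\item[(ii)] For every $s>0$,
\[
\gamma\sum_{t\ge s/\gamma}\norm{\hG^t-F_t}_\HS^2\to0,\qquad
\sup_{t\ge s/\gamma}\norm{\hC_\gamma^{1/2}(\hG^t-F_t)}\to0.
\]
\item[(iii)] Let $R>0$ differ from every $c_j$. With probability tending to one, the eigenvalues of $\hG$ of modulus at least $1-R\gamma$ are simple and correspond one-to-one to the modes with $c_j<R$. They satisfy
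\[
\hl_j=z_j(1-\gamma c_j)+o_P(\gamma).
\]
\end{itemize}
\end{theorem}

The proof is in App.~\ref{app:limit}. It rests on an exact energy identity for the recursion $h\mapsto\hG h$. Sampling enters this identity only through $\Sy^*\Sy-\Sx^*\Sx$, which has size $r_n$. For this reason no rate is needed for $\hC\to C$ or $\hT\to T$.

In the uncentered case, part (ii) says that $\hmu_t$ is close in MMD to
\[
\sum_jz_j^t\,e^{-\gamma tc_j}\,\mu_0(\psi_j)\,\overline{\psi_j}\,\pi
\]
in mean square over the rescaled time $\gamma t\ge s$. This holds for all initial laws at once, including Dirac masses. Thus the $j$-th mode lives for $1/(\gamma c_j)$ steps, and everything else disappears within $o(1/\gamma)$ steps. DLI makes the constant permanent, but every other oscillation still has a finite lifetime. Part (iii) excludes spurious eigenvalues within $O(\gamma)$ of the unit circle. Under (T) with $\gamma=1/n$, it gives the frequency of each mode with error $o_P(1/n)$.

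\begin{corollary}[Loss of mass]\label{cor:mass}
In Thm.~\ref{thm:limit}, suppose $\cp<\infty$ and let $\psi_0$ attain the infimum in \eqref{eq:cap}. Then
\[
\gamma\sum_{t\ge1}\sup_{\mu_0}\big|\hmu_t(\X)-e^{-\gamma t\,\cp}\big|^2\to0
\]
in probability, where $\mu_0$ ranges over all probabilities carried by $\{\psi_0=1\}$. If $d\mu_0/d\pi\in L^2_\pi$ and $\norm{\hC-C}=O_P(\gamma)$, then also $\sup_{t\ge1}|\hmu_t(\X)-e^{-\gamma t\,\cp}|\to0$. The condition on $\hC$ is automatic under (P).
\end{corollary}

\begin{proof}
The number $z_0=1$ is a mode with $c_0=\cp$. Almost surely $\psi_0(y_i)=1$ for all $i$, so $\hmu_t(\X)=\mu_0(\hG^t\psi_0)$. Apply (i), first with $|\mu_0(h)|^2\le c_\HH\norm h^2$, and then with
$|\mu_0(h)|^2\le\norm{d\mu_0/d\pi}_\pi^2(1+\norm{\hC-C}/\gamma)\norm h_n^2$.
\end{proof}

\section{DECAY OR BLOW-UP}\label{sec:gap}

When $\cp=\infty$, Thm.~\ref{thm:limit} only shows that the equilibrium component is lost within $o(1/\gamma)$ steps. It also leaves out very small ridges. We address both points under two assumptions that are also made in \cite{DLI}.
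\begin{itemize}
\item[\textbf{(SG)}] \emph{Spectral gap.} The deflated operator $\bA=A-1\otimes1$ has $\rho(\bA)<1$.
\item[\textbf{(U)}] \emph{Universality.} The range of $S$ is dense in $L^2_\pi$.
\end{itemize}
By (U), $\eps\to0$. Let $N$ and $N_\infty$ be the mean and the essential supremum of $\norm{C_\gamma^{-1/2}k_x}^2$ under $\pi$. Thus $N=\operatorname{tr}(C_\gamma^{-1}C)$ is the effective dimension, and $N\le N_\infty\le c_\HH/\gamma$. Put $\delta=(NN_\infty/n)^{1/2}$. The next result, proved in App.~\ref{app:expansion}, reduces the lifetime to one eigenvalue and expands that eigenvalue.

\begin{proposition}\label{prop:expansion}
Assume (SG) and (U), under (P) or (T), with $\gamma\to0$ and $\delta\to0$. There is $\theta<1$ such that, with probability tending to one, $\hG$ has exactly one eigenvalue $\hl$ of modulus above $\theta$, and it is real and simple. If $d\mu_0/d\pi\in L^2_\pi$, then in probability
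\begin{equation}\label{eq:shape}
\sup_{t\ge1}\Big(\norm{\hl^{-t}\hmu_t-\mu_t}_{\HH^*}+|\hl^{-t}\hmu_t(\X)-1|\Big)\to0.
\end{equation}
Moreover, there is a deterministic real $f=f_\gamma\in\HH$, with $\pi(f)=0$ and $\norm f_\gamma\le K\norm{Av}_\pi$, such that
\begin{equation}\label{eq:expansion}
\begin{split}
(1+o_P(1))(1-\hl)={}&\eps+\Delta_n(v-f)\\
&+\norm v_\pi\,O_P\big(\norm{Av}_\pi+\delta\norm v_\pi+n^{-1/2}\norm v_\infty+\delta r_n\sqrt N\big).
\end{split}
\end{equation}
\end{proposition}

The term $\eps$ always removes mass, while $\Delta_n(v-f)$ has mean zero. We first treat the case where $\eps$ dominates.

\begin{theorem}\label{thm:leak}
Assume (SG) and (U), under (P) or (T). Suppose that $\cp<\infty$ or that $A$ is compact. If $\gamma\to0$ and $N=o(n\gamma)$, then
\begin{equation}\label{eq:leak}
1-\hl=(1+o_P(1))\,\gamma\,\cp_\gamma .
\end{equation}
Consequently, $\sup_{t\ge1}\norm{\hmu_t-e^{-\gamma t\,\cp_\gamma}\mu_t}_{\HH^*}\to0$ in probability whenever $d\mu_0/d\pi\in L^2_\pi$.
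\end{theorem}

\begin{proof}
We have $n\gamma\to\infty$ and $\delta^2\le c_\HH N/(n\gamma)\to0$. By \eqref{eq:uv}, $\gamma=O(\eps)$, $\norm v_\pi^2\le\eps$ and $\norm v_\infty\le1+\sqrt{c_\HH}\norm u=O(\sqrt{\eps/\gamma})$. Lem.~\ref{lem:sampling} gives $\Delta_n(v-f)=O_P(\sqrt{\eps/n})$. So every term after $\eps$ in \eqref{eq:expansion} is $o_P(\eps)$, provided that $\norm v_\pi\norm{Av}_\pi=o(\eps)$.

Suppose $\cp<\infty$, and write $1=L^{1/2}g$. Then $\gamma^{-1/2}v=(\gamma L)^{1/2}(L+\gamma)^{-1}g\to0$ by the spectral theorem, which suffices. If instead $\cp=\infty$, then $\norm{Lv}_\pi\le\gamma$ while $\norm v_\pi\ge\eps\gg\gamma$. Since $L$ has dense range, $v/\norm v_\pi$ tends weakly to zero. Compactness of $A$ gives
\begin{equation}\label{eq:Av}
\norm{Av}_\pi=o(\norm v_\pi).
\end{equation}
This proves \eqref{eq:leak}. It follows that $\sup_t|\hl^t-e^{-\eps t}|\to0$, and \eqref{eq:shape} gives the last claim.
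\end{proof}

When $N\lesssim\gamma^{-\beta}$, the hypothesis covers the choice $\gamma\asymp n^{-1/(\alpha+\beta)}$, $\alpha>1$, of \cite[Thm.~2]{DLI}. For the Gaussian kernel we can handle every polynomial ridge.
\begin{itemize}
\item[\textbf{(G)}] \emph{Gaussian kernel on a cube.} We have $\X=[-1,1]^d$ and $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$. The measure $\pi$ has a Lebesgue density bounded above and away from zero, and $A$ is Hilbert-Schmidt.
\end{itemize}

\begin{theorem}\label{thm:blowup}
Assume (SG) and (G), and let $\gamma=n^{-a+o(1)}$ with $a>0$. Put $a_*=1$ under (P) and $a_*=2$ under (T). Then Prop.~\ref{prop:expansion} applies, and:
\begin{itemize}
\item[(i)] If $a<a_*$, then \eqref{eq:leak} holds, $\PP(\hl>1)\to0$, and $1-\hl=n^{-a+o_P(1)}$.
\item[(ii)] If $a>a_*$, then $\PP(\hl>1)\to1/2$ and $|1-\hl|=n^{-(a+a_*)/2+o_P(1)}$.
\item[(iii)] Under (P), for every $a>0$ and with $\Phi$ the standard normal distribution function,
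\[
\PP(\hl>1)=\Phi\big(-\sqrt{n/2}\;\gamma\,\cp_\gamma/\norm v_\pi\big)+o(1).
\]
\end{itemize}
\end{theorem}

The proof is in App.~\ref{app:blowup}. By \eqref{eq:shape}, up to an event of vanishing probability, the forecast explodes as $t\to\infty$ if $\hl>1$ and vanishes if $\hl<1$. In both cases this takes about $|1-\hl|^{-1}$ steps. For $1<a<2$, the same estimator explodes half of the time on independent pairs, and with vanishing probability on a trajectory.

\begin{remark}[Renormalization]
By \eqref{eq:shape}, the forecast keeps the correct shape while its mass drifts. Hence $\hmu_t/\hmu_t(\X)$ is consistent uniformly in time, even after blow-up. This is an asymptotic statement, and it does not compare renormalization with DLI at a given sample size.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

\paragraph{Magnitude of an attractor.} Let $k(x,y)=e^{-|x-y|/\ell}$, and let $\pi$ have compact support $\Lambda\subset\mathbb R^d$. The \emph{magnitude} of a metric space was introduced by Leinster \cite{Leinster}. By \cite[Thm.~4.1, Cor.~5.3]{Meckes}, the magnitude of $\Lambda/\ell$ is finite and equals $\inf\{\norm h^2:h=1\text{ on }\Lambda\}$. So for every ergodic system with this support, the eigenvalue attached to $z_0=1$ in Thm.~\ref{thm:limit} satisfies
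\[
(1-\hl_0)/\gamma\to\text{magnitude of }\Lambda/\ell .
\]
For $\Lambda=[0,1]$ the limit is $1+1/(2\ell)$. The tent map, an irrational translation modulo one, and reflected Brownian motion all lose mass at this same rate.

\paragraph{Circle rotations.} Consider $x\mapsto x+\omega$ on $\mathbb R/\mathbb Z$ with $\omega$ irrational, and $k(x,y)=\sum_{j\in\mathbb Z}\kappa_je^{2\pi ij(x-y)}$ with summable $\kappa_j=\kappa_{-j}>0$. The modes $z_j=e^{2\pi ij\omega}$ are dense in the circle, and $c_j=1/\kappa_j$. With or without deflation, harmonic $j\ne0$ lives for $\kappa_j/\gamma$ steps.

\paragraph{Ornstein-Uhlenbeck model.} The sampled Ornstein-Uhlenbeck process used in \cite{DLI} has a compact Koopman operator satisfying (SG), and its invariant law is Gaussian.

\begin{proposition}\label{prop:gauss}
Let $\pi=\mathcal N(0,\sigma^2I_d)$ and $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$. Put $\varrho=(1+4\sigma^2/\ell^2)^{1/2}$ and $B=(\varrho-1)/(\varrho+1)$. As $\gamma\to0$, we have $N=O(\log^d(1/\gamma))$ and
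\[
\cp_\gamma\sim\frac1{\Gamma(1+d/2)}\left(\frac{\varrho\log(1/\gamma)}{2\log(1/B)}\right)^{d/2}.
\]
\end{proposition}

The proof is in App.~\ref{app:gauss}. By Thm.~\ref{thm:leak}, when $n\gamma\gg\log^dn$ the lifetime is asymptotic to an explicit constant times $\gamma^{-1}\log^{-d/2}(1/\gamma)$. The constant does not depend on the relaxation time of the process.

\section{CONCLUSIONS}

We have computed the lifetime of kernel ridge forecasts. A persistent mode is damped at the rate $\gamma$ times its squared RKHS norm, which for the constant function is a capacity. With the Gaussian kernel, blow-up appears once the mismatch between the input and output samples outweighs this damping, and that threshold is much lower for a trajectory than for independent pairs. The results are asymptotic and assume sampling at equilibrium. Rank-constrained estimators, whose truncation adds a further bias, remain to be studied.

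\newpage
\appendix
\begin{center}{\bf\Large Supplementary material}\end{center}

App.~\ref{app:sampling} records the sampling estimates. App.~\ref{app:proofs} proves Thm.~\ref{thm:limit}, Prop.~\ref{prop:expansion}, Prop.~\ref{prop:gauss} and Thm.~\ref{thm:blowup}, in this order.

\section{Sampling Estimates}\label{app:sampling}

Let $\hE$ denote the average over the data.

\begin{lemma}\label{lem:sampling}
Let $g(x)$ and $\Psi(x,y)$ be square integrable, with values in a separable Hilbert space. Under (P) or (T):
\begin{itemize}
\item[(a)] $\EE\norm{\Delta_ng}^2\le4r_n^2\,\pi(\norm g^2)$, and for fixed $g$ the sequence $\Delta_ng/r_n$ is tight.
\item[(b)] If (SG) holds, then $\EE\norm{(\hE-\EE)\Psi}^2\le n^{-1}\big(1+2\sum_{m\ge0}\norm{\bA^m}\big)\EE\norm{\Psi(X,Y)}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (P), use independence and the central limit theorem in Hilbert space. Under (T), we have $n\Delta_ng=g(X_n)-g(X_0)$, and each term has a fixed law. This gives (a). For (b), assume $\EE\Psi=0$ and put $g(x)=\EE[\Psi(X,Y)\mid X=x]$. By the Markov property, the covariance at lag $m\ge1$ is $\EE\ip{\Psi(X,Y),(\bA^{m-1}g)(Y)}$. Its modulus is at most $\norm{\bA^{m-1}}\EE\norm\Psi^2$.
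\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

The argument covers the centered and uncentered cases together.

\paragraph{Step 0: Reduction to deterministic data.} By separability, $\Sx$ and $\Sy$ vanish on $\ker C$ almost surely. Then $\hG$ and $F_t$ vanish on $\ker C$ and map into its orthogonal complement. We restrict to that complement, so that $C$ is injective. Almost surely,
\begin{equation}\label{eq:exact}
\Sy\psi_j=z_j\Sx\psi_j\quad\text{for all }j,\qquad\norm{\Sx}_\HS^2,\ \norm{\Sy}_\HS^2\le c_\HH .
\end{equation}
The law of large numbers, or the ergodic theorem, gives $\hC\to C$ and $\hT\to T$ in norm, in probability. The operators
\[
Z_n=\gamma^{-1}(\Sy^*\Sy-\Sx^*\Sx)
\]
are tight in Hilbert-Schmidt norm, by Lem.~\ref{lem:sampling}(a) for $g(x)=k_x\otimes k_x$. Centering subtracts $w_n\otimes k_{\hat\pi_y}+k_{\hat\pi_x}\otimes w_n$ with $w_n=(k_{\hat\pi_y}-k_{\hat\pi_x})/\gamma$, which is tight for the same reason.

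It is enough to prove the theorem for deterministic sequences of data sets that satisfy \eqref{eq:exact} and
\begin{equation}\label{eq:det}
\hC\to C,\qquad\hT\to T,\qquad Z_n\to Z\quad\text{in norm, with $Z$ compact.}
\end{equation}
Indeed, suppose a conclusion failed by a fixed margin, with probability at least $p>0$, along a subsequence. Choose a compact set $\mathcal K$ and numbers $\eta_n\to0$ such that, with probability above $1-p$, we have $Z_n\in\mathcal K$ and $\norm{\hC-C}+\norm{\hT-T}\le\eta_n$. For each $n$ in the subsequence, pick a data set in both events. A further subsequence satisfies \eqref{eq:det}, a contradiction.

From now on we assume \eqref{eq:det} and take $n$ large. By \eqref{eq:exact}, $\ip{Z_n\psi_j,\psi_j}=0$. Uniformly in $|z|=1$,
\begin{equation}\label{eq:Dz}
(\Sy-z\Sx)^*(\Sy-z\Sx)\to D_z:=2C-\bar zT-zT^*.
\end{equation}
Here $\ip{D_zh,h}=\EE|Sh(Y)-zSh(X)|^2$. So $\ker D_z=\mathbb C\psi_j$ if $z=z_j$, and $\ker D_z=\{0\}$ if $z$ is not a mode.

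\paragraph{Step 1: Energy estimate.} Let $(U,V)$ be $(\Sx,\Sy)$ or $(\Sy,\Sx)$, and let $G=\hC_\gamma^{-1}U^*V$. The first choice gives $\hG$. The second gives its adjoint $\hG^\dagger$ for $\ip{\cdot,\cdot}_n$. In both cases
\[
U^*U=\hC_\gamma-\gamma(I-Z_U),\qquad V^*V=\hC_\gamma-\gamma(I-Z_V),\qquad\{Z_U,Z_V\}=\{0,Z_n\}.
\]
Suppose that $\hC_\gamma h_{t+1}=U^*Vh_t+\phi_{t+1}$ for $t\ge0$. Expanding $\norm{Vh_t-Uh_{t+1}}^2$ gives
\begin{equation}\label{eq:identity}
\begin{split}
\norm{h_{t+1}}_n^2+\gamma\ip{(I-Z_U)h_{t+1},h_{t+1}}&+\gamma\ip{(I-Z_V)h_t,h_t}+\norm{Vh_t-Uh_{t+1}}^2\\
&=\norm{h_t}_n^2+2\operatorname{Re}\ip{\phi_{t+1},h_{t+1}}.
\end{split}
\end{equation}
There is $K$ with $|\ip{Zh,h}|\le\frac14\norm h^2+K\ip{Ch,h}$ for all $h$. Otherwise some unit vectors would have $\ip{Ch,h}\to0$ and $|\ip{Zh,h}|\ge\frac14$. They would tend weakly to zero, contradicting the compactness of $Z$. By \eqref{eq:det}, it follows that $|\ip{Z_nh,h}|\le\frac12\norm h^2+K\norm h_n^2$. For $m\ge1$ put
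\[
\mathcal E_m=\norm{h_m}_n^2+\frac\gamma2\sum_{t=0}^m\norm{h_t}^2+\sum_{t=0}^{m-1}\norm{Vh_t-Uh_{t+1}}^2 .
\]
Summing \eqref{eq:identity} yields
$\mathcal E_m\le\norm{h_0}_n^2+2|\sum_{t=1}^m\ip{\phi_t,h_t}|+2K\gamma\sum_{t=0}^m\norm{h_t}_n^2$.
By the discrete Gronwall inequality, for each $\tau>0$ there is $K_\tau\ge1$ such that
\begin{equation}\label{eq:energy}
\max_{m\le\tau/\gamma}\mathcal E_m\le K_\tau\Big(\norm{h_0}_n^2+\max_{m\le\tau/\gamma}\Big|\sum_{t=1}^m\ip{\phi_t,h_t}\Big|\Big).
\end{equation}

\paragraph{Step 2: Evolution of a mode.} Fix $j$ and $\tau$, and write $\psi=\psi_j$, $c=c_j$. Then $V\psi=\zeta U\psi$, with $\zeta=z_j$ for $\hG$ and $\zeta=\bar z_j$ for $\hG^\dagger$. Put $\lambda=\zeta e^{-\gamma c}$ and $h_t=G^t\psi-\lambda^t\psi$. This sequence satisfies the recursion of Step 1 with $h_0=0$ and $\phi_t=\gamma\lambda^t\xi_n$, where
\[
\xi_n=\frac{e^{\gamma c}-1}{\gamma}\,U^*U\psi-\psi+Z_U\psi .
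\]
The vectors $\xi_n$ converge to some $\xi$, and $\ip{\xi,\psi}=c-\norm\psi^2=0$. This cancellation is what determines the damping rate. It shows that $\xi$ lies in the closure of the range of $D_{z_j}$. By \eqref{eq:Dz}, $(V-\zeta U)^*(V-\zeta U)\to D_{z_j}$. So for every $\eta>0$ there is $K_\eta$ such that, for large $n$,
\begin{equation}\label{eq:solv}
|\ip{\xi_n,h}|\le\eta\norm h+K_\eta\norm{(V-\zeta U)h},\qquad h\in\HH.
\end{equation}

Let $\mathcal E$ be the left side of \eqref{eq:energy}. For $m\le\tau/\gamma$ set $h^{\rm av}=\gamma\sum_{t=1}^m\bar\lambda^th_t$, so that $\sum_{t=1}^m\ip{\phi_t,h_t}=\ip{\xi_n,h^{\rm av}}$. Cauchy-Schwarz gives $\norm{h^{\rm av}}\le\sqrt{2\tau\mathcal E}$. Since $h_0=0$ and $\zeta\bar\lambda=e^{-\gamma c}$,
\[
(V-\zeta U)h^{\rm av}=\gamma\sum_{t=0}^{m-1}\bar\lambda^t(Vh_t-Uh_{t+1})+\gamma\bar\lambda^mVh_m+\gamma(1-e^{-\gamma c})\sum_{t=0}^{m-1}\bar\lambda^tUh_{t+1}.
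\]
Each of the three terms has norm $O(\sqrt{\gamma\mathcal E})$. For the first, use Cauchy-Schwarz. For the others, use $\norm{h_t}^2\le2\mathcal E/\gamma$. Now \eqref{eq:energy} and \eqref{eq:solv} give $\mathcal E\le K(\eta+K_\eta\sqrt\gamma)\sqrt{\mathcal E}$, with $K$ independent of $\eta$. Hence $\mathcal E\to0$. This proves (i) on the window $t\le\tau/\gamma$, together with its analogue for $\hG^\dagger$ and $\bar\lambda_j$.

\paragraph{Step 3: Fast decay of the remainder.} Fix $M\ge1$. The set $J=\{j:c_j\le M\}$ is finite by \eqref{eq:sumc}. We claim that there is $K'_M$ such that, for all $|z|=1$ and $h\in\HH$,
\[
M\ip{Ch,h}\le\norm h^2+K'_M\Big(\ip{D_zh,h}+\sum_{j\in J}|\ip{Ch,\psi_j}|^2\Big).
\]
If not, there is a sequence of pairs $(z,h)$ with $\ip{Ch,h}=1$ and $\norm h^2\le M$, along which the bracket tends to zero. Pass to a limit of $z$ and a weak limit of $h$. As $C$ and $T$ are compact, the limit has $\ip{Ch,h}=1$, $\norm h^2\le M$, $D_zh=0$, and $\ip{Ch,\psi_j}=0$ for $j\in J$. The first three properties make $h$ a unimodular multiple of some $\psi_j$ with $j\in J$. This contradicts the fourth.

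By \eqref{eq:det} and \eqref{eq:Dz}, the claim gives, for large $n$ and all $z$ and $h$,
\begin{equation}\label{eq:poincare}
M\norm h_n^2\le2\norm h^2+K'_M\Big(\norm{(\Sy-z\Sx)h}^2+\sum_{j\in J}|\ip{h,\psi_j}_n|^2\Big).
\end{equation}
Take $h_0$ with $\norm{h_0}_n\le1$ and $\ip{h_0,\psi_j}_n=0$ for $j\in J$. Let $h_t=\hG^th_0$ and $s\le\gamma m\le\tau$. By Step 2 for $\hG^\dagger$, we have $\ip{h_t,\psi_j}_n=o(1)$ for $j\in J$, uniformly in $h_0$ and $t\le\tau/\gamma$. Apply \eqref{eq:poincare} to $h(z)=\sum_{t=0}^mz^{-t}h_t$, for which
\[
(\Sy-z\Sx)h(z)=\sum_{t=0}^{m-1}z^{-t}(\Sy h_t-\Sx h_{t+1})+z^{-m}\Sy h_m-z\Sx h_0 .
\]
The squared norms of these Fourier coefficients have a bounded sum, by \eqref{eq:energy} and $\norm{\Sy h}^2\le(1+\norm{Z_n})\norm h_n^2$. Average over the circle, use Parseval's identity, and multiply by $\gamma$. We obtain
\[
M\gamma\sum_{t=0}^m\norm{h_t}_n^2\le2\gamma\sum_{t=0}^m\norm{h_t}^2+o(1)\le4K_\tau+o(1).
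\]
By \eqref{eq:energy}, $\norm{h_m}_n^2\le K_\tau\norm{h_t}_n^2$ for $t\le m$. Therefore $\norm{h_m}_n^2\le(4K_\tau^2+o(1))/(Ms)$.

Define $P_t^Mh=\sum_{j\in J}\lambda_j^t\ip{h,\psi_j}_n\psi_j$. The Gram matrix $(\ip{\psi_i,\psi_j}_n)_{i,j\in J}$ tends to the identity. Splitting a vector along the span of these $\psi_j$ and its $\ip{\cdot,\cdot}_n$-orthogonal complement, and using Step 2 on the span, we get
\begin{equation}\label{eq:window}
\limsup_n\sup_{s\le\gamma t\le\tau}\norm{\hG^t-P_t^M}_n\le\frac{2K_\tau}{\sqrt{Ms}} .
\end{equation}
The constant $K_\tau$ does not depend on $M$.

\paragraph{Step 4: Infinite horizon.} By \eqref{eq:sumc}, $\norm{P_t^M}_n\le(1+o(1))e^{-\gamma t/c_\HH}$ uniformly in $t$. Letting $M\to\infty$ in \eqref{eq:window} shows that $\limsup_n\norm{\hG^{\lceil1/\gamma\rceil}}_n\le e^{-1/c_\HH}<1$. Apply \eqref{eq:energy} on consecutive blocks of $\lceil1/\gamma\rceil$ steps. For some $K,\kappa>0$ and all large $n$,
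\begin{equation}\label{eq:stable}
\norm{\hG^t}_n\le Ke^{-\kappa\gamma t}\quad(t\ge0),\qquad\gamma\sum_{t\ge0}\norm{\hG^th}^2\le K\norm h_n^2\quad(h\in\HH).
\end{equation}
So the times $t>\tau/\gamma$ contribute arbitrarily little when $\tau$ is large. This completes the proof of (i). It also extends \eqref{eq:window} to
\begin{equation}\label{eq:global}
\lim_{M\to\infty}\limsup_n\sup_{t\ge s/\gamma}\norm{\hG^t-P_t^M}_n=0\qquad\text{for every }s>0.
\end{equation}

\paragraph{Step 5: Proof of (ii).} Let $F_t^M$ be the part of $F_t$ with $j\in J$. For $t\ge s/\gamma$, \eqref{eq:sumc} gives
\[
\norm{F_t-F_t^M}_\HS\le\sqrt{c_\HH}\,e^{-\gamma t/(2c_\HH)}\sum_{j\notin J}\sqrt{c_j}\,e^{-sc_j/2},
\]
and the last sum tends to zero as $M\to\infty$. It therefore suffices to compare $\hG^t$ with $F_t^M$. The second limit in (ii) follows from \eqref{eq:global} and $\hC_\gamma\psi_j\to C\psi_j$.

For the first, put $m=\lceil s/(2\gamma)\rceil$ and write $t=p+m+1$ with $p\ge0$. Then
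\[
\hG^t=\hG^p(\hG^m-P_m^M)\hG+\sum_{j\in J}\lambda_j^m\,(\hG^p\psi_j)\otimes\hT^*\psi_j .
\]
From $\norm{\hG h}_n^2=\ip{\Sy h,\Sx\hG h}$ we get $\norm{\hG h}_n\le\norm{\Sy h}$. Hence $\sum_i\norm{\hG e_i}_n^2\le c_\HH$ for an orthonormal basis $(e_i)$ of $\HH$. By \eqref{eq:stable},
\[
\gamma\sum_{p\ge0}\norm{\hG^p(\hG^m-P_m^M)\hG}_\HS^2\le Kc_\HH\norm{\hG^m-P_m^M}_n^2,
\]
which is controlled by \eqref{eq:global}. Finally, $\hT^*\psi_j\to T^*\psi_j=\bar z_jC\psi_j$ and $\lambda_j\to z_j$. By (i), the finite sum above differs from $F^M_{p+m+1}$ by $o(1)$ in the norm $(\gamma\sum_p\norm{\cdot}_\HS^2)^{1/2}$.

\paragraph{Step 6: Proof of (iii).} By \eqref{eq:stable}, $\rho(\hG)<1$. For $|z|=1$ let
$\mathcal R(z)=\gamma\sum_{t\ge0}z^{-t}\hG^t=\gamma z(z-\hG)^{-1}$.
The terms with $\gamma t<s$ or $\gamma t>\tau$ contribute $O(s+\gamma+e^{-\kappa\tau})$, and a similar bound holds for $P_t^M$. So \eqref{eq:global} gives
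\begin{equation}\label{eq:resolvent}
\lim_{M\to\infty}\limsup_n\sup_{|z|=1}\Big\lVert\mathcal R(z)-\sum_{j\in J}\frac{\gamma z}{z-\lambda_j}\ip{\cdot,\psi_j}_n\psi_j\Big\rVert_n=0 .
\end{equation}
Thus $\mathcal R(z_j)$ is within $o(1)$ of $c_j^{-1}$ times an orthogonal projector of rank one. It has one simple eigenvalue tending to $c_j^{-1}$, and the rest of its spectrum tends to zero. By spectral mapping, $\hG$ has a simple eigenvalue $\hl_j=z_j(1-\gamma c_j)+o(\gamma)$, and the distance from $z_j$ to the rest of its spectrum is $\gg\gamma$.

Suppose that, along a subsequence, $\hG$ has an eigenvalue $\nu_n$ with $|\nu_n|\ge1-R\gamma$ that differs from every $\hl_j$ with $c_j<R$. For each fixed $j$ it eventually differs from $\hl_j$, since $|\hl_j|<1-R\gamma$ eventually when $c_j>R$. Hence $z=\nu_n/|\nu_n|$ satisfies $|z-\lambda_j|/\gamma\to\infty$ for each $j$, and \eqref{eq:resolvent} gives $\norm{\mathcal R(z)}_n\to0$. But $\mathcal R(z)$ has the eigenvalue $\gamma/(1-|\nu_n|)\ge1/R$, a contradiction.\qed

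\subsection{Proof of Proposition \ref{prop:expansion}}\label{app:expansion}

We work on events of probability tending to one. For small $\gamma$ we have $N\ge1/2$, so $\sqrt{N_\infty/n}=O(\delta)$.

\paragraph{The leading eigenvalue.} Let $d_0=\min_{|z|=1}\norm{(\bA-z)^{-1}}^{-1}$, which is positive by (SG). For a unit vector $g\in L^2_\pi$ and $|z|=1$,
\[
d_0^2\le\norm{(\bA-z)g}_\pi^2\le2-2\operatorname{Re}\bar z\ip{\bA g,g}_\pi .
\]
So the numerical radius of $\bA$ is at most $w=1-d_0^2/2<1$.

By Lem.~\ref{lem:sampling}(b), the norms of
\begin{equation}\label{eq:white}
C_\gamma^{-1/2}(\hC-C)C_\gamma^{-1/2},\qquad C_\gamma^{-1/2}(\hT-T)C_\gamma^{-1/2},\qquad C_\gamma^{-1/2}(k_{\hat\pi_x}-k_\pi)
\end{equation}
are $O_P(\delta)$. The operator $G_\gamma=C_\gamma^{-1}T$ satisfies $\ip{G_\gamma h,g}_\gamma=\ip{Ah,g}_\pi$. Hence $\norm{G_\gamma}_\gamma\le1$ and $\norm{\hG-G_\gamma}_\gamma=O_P(\delta)$.

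We now use the geometry of $\ip{\cdot,\cdot}_\gamma$. Since $\ip{h,u}_\gamma=\pi(h)$, we have $\norm u_\gamma^2=1-\eps$, and the orthogonal complement of $u$ is $\HH_0=\{h:\pi(h)=0\}$. Let $\Pi$ be the orthogonal projector onto $u$, and let $Q=(I-\Pi)G_\gamma(I-\Pi)$. The numerical radius of $Q$ is at most $w$. From $Au=1-Av$ we get $\norm{G_\gamma u-u}_\gamma\le\norm v_\pi\to0$, and likewise for the adjoint of $G_\gamma$. Therefore $\norm{\hG-\Pi-Q}_\gamma=o_P(1)$.

Put $\theta=(1+w)/2$. Outside the discs $|\zeta|<\theta$ and $|\zeta-1|<(1-w)/4$, the resolvent of $\Pi+Q$ has norm at most $4/(1-w)$. A Neumann series and integration over the two circles show that $\hG$ has a single simple eigenvalue $\hl=1+o_P(1)$ of modulus above $\theta$. Its spectral projector $\hPi$ satisfies
\begin{equation}\label{eq:riesz}
\norm{\hPi-\Pi}_\gamma=o_P(1),\qquad\norm{\hG^t-\hl^t\hPi}_\gamma\le K\theta^t\quad(t\ge0).
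\end{equation}
Both $\hl$ and $\hPi$ are real, because $\hG$ commutes with complex conjugation.

\paragraph{Proof of \eqref{eq:shape}.} We have $SG_\gamma^t=(L(L+\gamma)^{-1}A)^tS$. By (U), $L(L+\gamma)^{-1}\to I$ strongly, and $S$ is compact. Hence $\norm{\hl^{-t}S\hG^t-A^tS}\to0$ for each fixed $t$. The convergence is uniform in $t$, by \eqref{eq:riesz}, the limit $S\Pi\to1\otimes k_\pi$ as $\gamma\to0$, and the limit $A^tS\to1\otimes k_\pi$ as $t\to\infty$. Pairing with $d\mu_0/d\pi$ controls the first term of \eqref{eq:shape}.

By \eqref{eq:forecast}, $\hmu_t(\X)=\mu_0(\hG^{t-1}\hat u)$ with $\hat u=\hC_\gamma^{-1}k_{\hat\pi_x}$, and \eqref{eq:white} gives $\norm{\hat u-u}_\gamma=o_P(1)$. Thus $\hPi\hat u-u$ and $(I-\hPi)\hat u$ are $o_P(1)$ in this norm. By \eqref{eq:riesz}, $\sup_{t\ge1}\norm{\hl^{-t}\hG^{t-1}\hat u-u}_\gamma=o_P(1)$. Since $\mu_0(u)\to1$, this controls the second term.

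\paragraph{Proof of \eqref{eq:expansion}.} On real functions define
\[
b(h,g)=\ip{(C_\gamma-T)h,g},\qquad\hat b(h,g)=\ip{(\hC_\gamma-\hT)h,g}.
\]
On $\HH_0$ we have $b(h,h)\ge(1-w)\norm h_\gamma^2$. By \eqref{eq:white}, $\hat b-b$ has norm $O_P(\delta)$, so $\hat b$ is also coercive there. Using $\gamma u=S^*v$ and $u=1-v$, we find $b(u,g)=\ip{Av,g}_\pi$ and
\begin{align}
\hat b(u,g)&=\ip{Av,g}_\pi+(\hE-\EE)[(v(y)-v(x))g(x)],\label{eq:b1}\\
\hat b(h,u)&=\ip{Ah,v}_\pi-\Delta_nh+(\hE-\EE)[(h(y)-h(x))v(x)].\label{eq:b2}
\end{align}
Write $h(x)=\ip{C_\gamma^{1/2}h,C_\gamma^{-1/2}k_x}$ and apply Lem.~\ref{lem:sampling}. As linear functionals on $(\HH,\norm{\cdot}_\gamma)$, the last terms of \eqref{eq:b1} and \eqref{eq:b2} have norm $O_P(\delta\norm v_\pi)$, and $\Delta_n$ has norm $O_P(r_n\sqrt N)$.

Let $f,\hat f\in\HH_0$ solve $b(u+f,g)=0$ and $\hat b(u+\hat f,g)=0$ for all $g\in\HH_0$. Then $\hat b(\hat f-f,g)=-(\hat b-b)(u+f,g)$ on $\HH_0$, and coercivity gives
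\begin{equation}\label{eq:f}
\norm f_\gamma\le\frac{\norm{Av}_\pi}{1-w},\qquad\norm{\hat f-f}_\gamma=O_P(\delta\norm v_\pi).
\end{equation}

The functional $\varphi(h)=\ip{\hPi h,u}_\gamma$ satisfies $\varphi\circ\hG=\hl\varphi$. Represent it as $\varphi=\ip{\cdot,\hat g}_n$. Then
\[
\hat b(h,\hat g)=\ip{h-\hG h,\hat g}_n=(1-\hl)\varphi(h)\qquad\text{for all }h.
\]
By \eqref{eq:white} and \eqref{eq:riesz}, $\norm{\hat g-u}_\gamma=o_P(1)$, so $\hat g\in(1+o_P(1))u+\HH_0$. Take $h=u+\hat f$, for which $\varphi(h)=1+o_P(1)$. The component of $\hat g$ in $\HH_0$ drops out, and
\[
(1+o_P(1))(1-\hl)=\hat b(u+\hat f,u).
\]
By \eqref{eq:f}, the three terms of \eqref{eq:b2} at $h=u+\hat f$ are
\begin{align*}
\ip{Ah,v}_\pi&=\eps-\ip{Av,v}_\pi+\ip{A\hat f,v}_\pi=\eps+\norm v_\pi O_P(\norm{Av}_\pi+\delta\norm v_\pi),\\
-\Delta_nh&=\Delta_n(v-f)+O_P(r_n\sqrt N\,\delta\norm v_\pi),\\
(\hE-\EE)[(h(y)-h(x))v(x)]&=O_P(n^{-1/2}\norm v_\infty\norm v_\pi)+O_P(\delta\norm v_\pi^2).
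\end{align*}
In the last line, the contribution of $u$ is bounded by Lem.~\ref{lem:sampling}(b) for the scalar function $(v(x)-v(y))v(x)$. Adding the three lines proves \eqref{eq:expansion}.\qed

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

By scaling, take $\sigma=1$. For $d=1$, Mehler's formula \cite[Sec.~4.3.1]{RW} says that $L$ has eigenvalues $(1-B)B^j$, $j\ge0$, with orthonormal eigenfunctions
\[
e_j(x)=\varrho^{1/4}e^{-(\varrho-1)x^2/4}\,\mathrm{He}_j(\sqrt\varrho\,x)/\sqrt{j!},
\]
where $\mathrm{He}_j$ are the monic Hermite polynomials. We have $\pi(e_j)=0$ for odd $j$. The mean of $\mathrm{He}_{2m}$ under $\mathcal N(0,1+B)$ is $(2m-1)!!\,B^m$, which gives
\[
\pi(e_{2m})^2=\sqrt\varrho\,\binom{2m}{m}4^{-m}\,(1-B)B^{2m}.
\]
Define $\beta_m$ by $\sum_m\beta_mx^m=(1-x)^{-d/2}$. Taking tensor products,
\[
\cp_\gamma=\varrho^{d/2}\sum_{m\ge0}\beta_m\frac{(1-B)^dB^{2m}}{(1-B)^dB^{2m}+\gamma}.
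\]
Let $m_\gamma=\log(1/\gamma)/(2\log(1/B))$. The fraction differs from the indicator of $\{m\le m_\gamma\}$ by $O(B^{2|m-m_\gamma|})$, and $\beta_m\sim m^{d/2-1}/\Gamma(d/2)$. Hence $\cp_\gamma\sim(\varrho m_\gamma)^{d/2}/\Gamma(1+d/2)$. The eigenvalue $(1-B)^dB^j$ has multiplicity $O((j+1)^{d-1})$, which gives the bound on $N$.\qed

\subsection{Proof of Theorem \ref{thm:blowup}}\label{app:blowup}

Let $\nu=\mathcal N(0,\ell^{-2}I_d)$. The functions in $\HH$ are
\begin{equation}\label{eq:fourier}
h(x)=\int e^{i\omega\cdot x}\phi(\omega)\,\nu(d\omega),\qquad\norm h=\norm\phi_{L^2(\nu)}.
\end{equation}
They extend to entire functions, with $|h(z)|\le\norm he^{|\operatorname{Im}z|^2/\ell^2}$, so their values on the cube determine $\phi$. They vanish at infinity on $\mathbb R^d$, so $\cp=\infty$. The Gaussian kernel satisfies (U) \cite[Sec.~4.6]{SC}. Thus \eqref{eq:Av} holds, since its proof used no relation between $\gamma$ and $n$.

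The measure $\pi$ is bounded by a multiple of a Gaussian measure. By \eqref{eq:cap} and Prop.~\ref{prop:gauss}, $\cp_\gamma=O(\log^{d/2}n)$. With \eqref{eq:uv}, this gives
\begin{equation}\label{eq:epsorder}
\eps=n^{-a+o(1)},\qquad\norm u\le n^{o(1)}.
\end{equation}

\paragraph{Step 1: Polynomial approximation.} By Cauchy's estimates, for every $R>0$ the Taylor polynomial $p_m$ of degree $m$ of $h$ satisfies $\norm{h-p_m}_{C^2(\X)}\le K_Re^{-Rm}\norm h$. So we can choose degrees $m=m_n=o(\log n)$, with $m_n\ge1$, such that
\begin{equation}\label{eq:taylor}
\norm{h-p_m}_{C^2(\X)}\le n^{-2a-2}\norm h\qquad\text{for all }h\in\HH.
\end{equation}
The inequalities of Markov and Nikolskii give $\norm p_{C^2(\X)}\le Km^{d+4}\norm p_\pi$ for polynomials of degree at most $m$. Hence, for $g=\text{constant}+h$,
\[
\norm g_{C^2(\X)}\le n^{o(1)}\big(\norm g_\pi+n^{-2a-2}\norm h\big).
\]
Taking $g=h$ yields $\norm h_\infty\le n^{o(1)}\norm h_\gamma$, that is, $N\le N_\infty\le n^{o(1)}$. So $\delta=n^{-1/2+o(1)}$, and Prop.~\ref{prop:expansion} applies.

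Next, $\norm u+\norm f\le K\gamma^{-1/2}$ and $\norm v_\pi\ge\eps\ge\gamma/2$. Therefore, for large $n$,
\begin{equation}\label{eq:markov}
n^{-2a-2}(\norm u+\norm f)\le n^{-1}\norm v_\pi,\qquad
\norm v_{C^2(\X)}+\norm f_\infty\le n^{o(1)}\norm v_\pi .
\end{equation}

\paragraph{Step 2: Size of the residual.} We show that
\begin{equation}\label{eq:vorder}
\norm v_\pi=n^{-a/2+o(1)}.
\end{equation}
The upper bound follows from $\norm v_\pi^2\le\eps$. Together with \eqref{eq:markov}, it gives $u(0)\ge1/2$ for large $n$.

For the lower bound, let $\phi$ represent $u$ in \eqref{eq:fourier}. Since $\gamma u=S^*v$, the function $\phi$ is the Fourier transform of a finite measure and is bounded. So the Laplacian $\nabla^2u=-\nabla^2v$ belongs to $\HH$, and
\[
\mathcal I:=\int|\omega|^2|\phi|^2d\nu=\ip{u,-\nabla^2u}=\gamma^{-1}\ip{v,\nabla^2v}_\pi\le n^{o(1)}\gamma^{-1}\norm v_\pi^2 .
\]
Splitting the integral for $u(0)$ at $|\omega|=r$ and using Cauchy-Schwarz, we get
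\[
\tfrac12\le u(0)\le Kr^{d/2}\norm u+r^{-1}\sqrt{\mathcal I}.
\]
Choose $r$ so that the first term on the right equals $1/4$. By \eqref{eq:epsorder}, $r\ge n^{-o(1)}$. Hence $\mathcal I\ge r^2/16\ge n^{-o(1)}$, which proves \eqref{eq:vorder}.

\paragraph{Step 3: The two competing terms.} Put $g=(v-f)/\norm v_\pi$ and $W_n=\Delta_ng/r_n$. By \eqref{eq:Av}, \eqref{eq:f} and \eqref{eq:epsorder}--\eqref{eq:vorder},
\[
\norm g_\pi\to1,\qquad\pi(g)\to0,\qquad\norm{Ag}_\pi\to0,\qquad\norm g_\infty\le n^{o(1)}.
\]
In particular $W_n=O_P(1)$. The expansion \eqref{eq:expansion} becomes
\begin{equation}\label{eq:compete}
(1+o_P(1))\frac{1-\hl}{r_n\norm v_\pi}=(1+o_P(1))\,d_n+W_n+O_P(n^{-1/3}),
\qquad d_n:=\frac{\eps}{r_n\norm v_\pi}=n^{(a_*-a)/2+o(1)}.
\end{equation}
If $a<a_*$, then $d_n\to\infty$ and (i) follows. If $a>a_*$, then $d_n$ decays polynomially, and (ii) follows once we show that
\begin{equation}\label{eq:sign}
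\PP(W_n>n^{-\kappa})\to\tfrac12,\qquad\PP(W_n<-n^{-\kappa})\to\tfrac12\qquad\text{for every }\kappa\in(0,1).
\end{equation}

\paragraph{Step 4: Independent pairs.} The variable $g(Y)-g(X)$ is centered and bounded by $n^{o(1)}$. Its variance is $2\norm g_\pi^2-2\ip{Ag,g}_\pi\to2$. By Lindeberg's theorem, $W_n$ converges in law to $\mathcal N(0,2)$. This gives \eqref{eq:sign}. It also gives (iii), by applying \eqref{eq:compete} along subsequences on which $d_n$ converges in $[0,\infty]$.

\paragraph{Step 5: One trajectory.} Now $W_n=g(X_n)-g(X_0)$. The total variation distance between the law of $(X_0,X_n)$ and $\pi\times\pi$ is at most $\norm{\bA^n}_\HS\le\norm\bA_\HS\norm{\bA^{n-1}}\to0$. Under $\pi\times\pi$ the law of $W_n$ is symmetric. So \eqref{eq:sign} follows from
\begin{equation}\label{eq:anti}
\sup_{c\in\mathbb R}\pi(|g-c|\le n^{-\kappa})\to0.
\end{equation}
We use the inequality of Brudnyi and Ganzburg \cite{BG}. If $q$ is a real polynomial of degree at most $m$, and $E$ is a measurable subset of a convex body $\X\subset\mathbb R^d$ with relative volume $\vartheta>0$, then
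\[
\sup_\X|q|\le(4d/\vartheta)^m\sup_E|q|.
\]
By \eqref{eq:taylor} and \eqref{eq:markov}, $g$ is uniformly within $1/n$ of a real polynomial $p$ of degree at most $m_n$. The variance of $p$ under $\pi$ tends to one, so for large $n$ we have $\sup_\X|p-c|\ge1/2$ for every $c$. Apply the inequality to $q=p-c$ and $E=\{|g-c|\le n^{-\kappa}\}$. It gives
\[
\vartheta\le4d\,(4n^{-\kappa})^{1/m_n},
\]
which tends to zero because $m_n=o(\log n)$. Since $\pi$ has a bounded density, \eqref{eq:anti} follows.\qed

\end{document}
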